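# More data is not enough: Structured learning is hard on Gaussian inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

On Gaussian inputs, the pseudo-max method learns Ising predictors consistently and without inference. The hardness theorem that accompanies it uses adversarial inputs and concerns only the testing of separability. We show that learning remains hard for standard Gaussian inputs, binary labels, and data known to be separable. Unless NP = RP, no efficient learner finds parameters for $n$ labels that are correct on even a $2^{-n^{1-\beta}}$ fraction of inputs, for any fixed $\beta>0$. Allowing arbitrary potentials on pairs and triples does not bring the accuracy up to $n^{-1/2+\beta}$. Both bounds persist when examples come in pairs that differ in one input field. For such data the limit of three is sharp: with potentials on four variables, a least-squares fit learns every Ising predictor in polynomial time.

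---

A structured predictor maps an input to the label vector of highest score. Computing this vector, known as inference, is NP-hard on general graphs, and standard training algorithms do it repeatedly. The statistical side of learning is well understood: with $d$ parameters and exact inference, about $d/\epsilon$ examples suffice for error $\epsilon$ [4, 8]. The question is whether further examples can replace the computation.

Sontag, Meshi, Jaakkola and Globerson [15] gave two answers. Their pseudo-max method, which compares each training label only with its single-variable changes, is consistent for rich input distributions such as the Gaussian. On the other hand, their Theorem 3.1 shows that deciding separability is NP-hard. That proof uses three states per variable, and inputs designed to pin every parameter to a known value. It therefore says nothing about natural inputs, or about finding parameters that are promised to exist. It remained possible that polynomially many Gaussian examples make learning tractable.

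Our main result, Theorem 3.1 below, rules this out. Under randomized reductions, it strengthens the hardness theorem of [15] in four ways:

- The labels are binary and the inputs are standard Gaussian.
- It covers learning from separable data, as well as testing for separability.
- The learner needs to be right on only a vanishing fraction of inputs.
- The learner may ignore the graph and use arbitrary potentials on triples.

We also locate where this hardness ends. It holds even for paired examples, but from such examples a predictor with potentials on four variables can be learned without inference (Theorem 2.3). The number of examples does not depend on the strength of the interactions.

Later hardness results, for learning tree structure [12] and for inverse integer programming [3], also choose their data adversarially. We know of none for this problem under Gaussian inputs. On the positive side, decomposed learning [14] is exact on finite samples under structural assumptions on the constraints or potentials. The observation that a larger hypothesis class can remove NP-hardness goes back to Pitt and Valiant [13].

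## 1 Paired-Comparison method

Labels are vectors $y\in\{-1,1\}^n$, and inputs are drawn as $x\sim\mathcal N(0,I_n)$. A *score* $g$ defines the discriminant function and predictor

$$f(y;x,g)=g(y)+x\cdot y,\qquad y(x;g)=\arg\max_y f(y;x,g). \tag{1}$$

The maximizer is almost surely unique. We say that $y'$ *beats* $y$ under $g$ if $f(y';x,g)>f(y;x,g)$.

The *order* of $g$ is its degree as a multilinear polynomial. An *Ising score* on a graph $G=(V,E)$ is, up to a constant, $g(y)=\theta\cdot\phi(y)$, where $\phi(y)\in\mathbb R^d$ lists $y_i$ for $i\in V$ and $y_iy_j$ for $ij\in E$. This is the model in Eq. 4 of [15] with two states. When $g$ labels the data, the *accuracy* of $\hat g$ is $P\big(y(x;\hat g)=y(x;g)\big)$.

A *paired example* consists of an input $x$, a copy $x'$ in which one uniformly chosen coordinate is redrawn, and the labels $y,y'$ of both. Discarding $(x',y')$ leaves an ordinary example. Pairs that differ in one field also appear in Sec. 2.1 of [15], where they are designed using the true parameters. Here they are random.

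The method assumes $g=\theta^*\cdot\phi$ with $\|\theta^*\|\le B$. It takes $M$ pairs, one further independent example $(x^0,y^0)$, and two numbers $t,\kappa\in(0,1]$. Call a pair *informative* if $\|x-x'\|\le t$ and $y\ne y'$, and let $L$ be the number of informative pairs. If pair $m$ is informative, set

$$v_m=\phi(y)-\phi(y'),\qquad b_m=-x\cdot(y-y').$$

Otherwise set $v_m=0$ and $b_m=0$. Compute

$$S=\frac{4t^2}{B^2}I+\sum_m v_mv_m^\top,\qquad \hat\theta=S^{-1}\sum_m b_mv_m,\qquad \rho(v)=2t\sqrt{(L+1)\,v^\top S^{-1}v}.$$

The output is the score of order four

$$\hat g(y)=\hat\theta\cdot\phi(y)-\frac1\kappa\,\rho\big(\phi(y)-\phi(y^0)\big)^2. \tag{2}$$

The second term penalizes labels whose scores the data leave undetermined. It borrows the confidence ellipsoid of linear bandits [1], used pessimistically as in offline reinforcement learning [10]. As in [15], prediction at test time uses exact inference.

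Algorithms read inputs to polynomially many bits. By Lemma 2.1(c) below, rounding changes the prediction of any given score with exponentially small probability, so we ignore it.

## 2 Consistency of the Paired-Comparison method

For intuition, take $g(y)=Jy_1y_2+\theta y_1$ with $J$ large and $|\theta|\le1$. Labels other than $(1,1)$ and $(-1,-1)$ have probability $e^{-\Omega(J^2)}$, so single-variable comparisons reveal little about $\theta$. One informative pair with these two labels gives $|\theta+x_1+x_2|\le t$.

Sec. 2.1 studies the effect of redrawing one field in general. Its lemmas are also used in the hardness proof. Sec. 2.2 gives the learning guarantee.

### 2.1 Varying One Input Field

In this subsection $g$ is arbitrary, and $y(x)$ maximizes Eq. 1 over a nonempty set $\mathcal Y=-\mathcal Y\subseteq\{-1,1\}^n$.

Fix $i$ and $x_{-i}$. Let $y^+$ and $y^-$ be the best labels in $\mathcal Y$ with $y_i=1$ and $y_i=-1$. They do not depend on $x_i$, and there is a threshold $\tau=\tau_i(x_{-i})$ with

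$$f(y^+;x,g)-f(y^-;x,g)=2(x_i-\tau). \tag{3}$$

One of them is $y(x)$. We call the other the $i$-th *rival* at $x$. Write $w_i=\Phi(\tau)(1-\Phi(\tau))$, where $\Phi$ is the Gaussian distribution function.

**Lemma 2.1.**

*(a) Given $x_{-i}$, two independent draws of $x_i$ give different labels with probability $2w_i$.*

*(b) For $0<a\le1$, each of the intervals $(\tau-a,\tau)$ and $(\tau,\tau+a)$ has Gaussian mass between $w_ia/2$ and $a/2$.*

*(c) For $a>0$, the two largest values of $f$ are within $a$ of each other with probability at most $na/2$.*

*Proof.* Part (a) follows from Eq. 3.

The upper bound in (b) holds because $\Phi'\le1/2$. For the lower bound, the even function $\Phi'-\Phi(1-\Phi)$ vanishes at infinity and has derivative $\Phi'(z)(2\Phi(z)-1-z)\le0$ for $z\ge0$. It is therefore nonnegative, which says that $\log\frac{\Phi}{1-\Phi}$ has slope at least one. With $P=\Phi(\tau)$, this gives

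$$\Phi(\tau+a)-P\ \ge\ \frac{Pe^a}{1-P+Pe^a}-P\ \ge\ w_i(1-e^{-a})\ \ge\ w_ia/2.$$

The other interval is symmetric.

Part (c) is the usual isolation argument [2]. The two best labels differ in some coordinate $i$, and then $2|x_i-\tau|\le a$. For each $i$ this has probability at most $a/2$. $\square$

The next lemma says that a score which predicts well must nearly agree with the true score, up to a constant, on the labels that occur. The proof uses the coordinate-by-coordinate resampling familiar from the Efron–Stein inequality [6].

**Lemma 2.2.** *Suppose that, with probability at least $1-\epsilon$, no rival beats $y(x)$ under $\hat g$. Let $e=\hat g-g$. Then for independent inputs $x,\tilde x$,*

$$\mathbb E\min\big\{|e(y(x))-e(y(\tilde x))|,\,1\big\}\le 8n\epsilon .$$

*Proof.* Fix $i$ and $x_{-i}$, and let $\Delta=e(y^+)-e(y^-)$. Under $\hat g$ the threshold in Eq. 3 moves to $\tau-\Delta/2$. The rival wins whenever $x_i$ lies between the two thresholds. By Lemma 2.1(b), this has probability at least $w_i\min\{|\Delta|,1\}/4$. Hence

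$$\mathbb E\big[2w_i\min\{|\Delta|,1\}\big]\le8\epsilon.$$

By Lemma 2.1(a), the left side is the expected absolute change of $e(y(x))$, truncated at one, when $x_i$ is redrawn. Pass from $x$ to $\tilde x$ one coordinate at a time and add the $n$ bounds. $\square$

### 2.2 Learning at Order Four

**Theorem 2.3.** *For every graph, every Ising score with $\|\theta^*\|\le B$, and every $\epsilon\in(0,1)$, the score in Eq. 2 has expected accuracy at least $1-\epsilon$ for suitable $t$, $\kappa$ and $M=O(n^8d^2/\epsilon^7)$. It is computed in time polynomial in $n$, $1/\epsilon$ and $\log B$.*

*Proof.* Choose

$$A=\lceil256n^2d/\epsilon^2\rceil,\qquad M=\lceil576n^4A^2/\epsilon^3\rceil,\qquad t=\sqrt{A/M},\qquad \kappa=\frac{\epsilon}{6n}.$$

The running time is that of forming and inverting $S$.

We first find a sufficient condition for a correct prediction. In an informative pair the threshold lies between $x_i$ and $x_i'$, so Eq. 3 gives $|\theta^*\cdot v_m-b_m|\le2t$. The nonnegative quadratic

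$$\sum_m(\theta\cdot v_m-b_m)^2+\frac{4t^2}{B^2}\|\theta\|^2$$

is minimized at $\hat\theta$ and is at most $4t^2(L+1)$ at $\theta^*$. Thus $(\hat\theta-\theta^*)^\top S(\hat\theta-\theta^*)\le4t^2(L+1)$. By Cauchy–Schwarz, $|(\hat\theta-\theta^*)\cdot v|\le\rho(v)$ for every $v$.

Write $\rho_y=\rho(\phi(y)-\phi(y^0))$ and $e(y)=\hat g(y)-g(y)-(\hat\theta-\theta^*)\cdot\phi(y^0)$. Every label satisfies $e(y)\le\rho_y-\rho_y^2/\kappa\le\kappa/4$. If $\rho_y\le\kappa$, then also $e(y)\ge-2\kappa$. So $\hat g$ is correct at a test input $x$ provided that $\rho_{y(x)}\le\kappa$ and $y(x)$ wins under $g$ by more than $3\kappa$. By Lemma 2.1(c), the second condition fails with probability at most $\epsilon/4$.

It remains to bound $\rho_{y(x)}$. Given $i$ and $x_{-i}$, Lemma 2.1(b) shows that a pair is informative with probability between $w_i^2t^2/8$ and $t^2/2$. In particular $\mathbb E(L+1)\le A$, so $L+1\le4A/\epsilon$ except with probability $\epsilon/4$.

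Let $v$ be the vector obtained from a fresh pair. The vectors $v_1,\dots,v_M,v$ are exchangeable, and their $M+1$ quadratic forms in $(S+vv^\top)^{-1}$ sum to at most $d$. Hence

$$\mathbb E\,\frac{v^\top S^{-1}v}{1+v^\top S^{-1}v}=\mathbb E\,v^\top(S+vv^\top)^{-1}v\le\frac d{M+1},$$

and so $P(v^\top S^{-1}v>1)\le2d/M$.

Let $\mathcal E_i$ be the event that $u=\phi(y^+)-\phi(y^-)$ satisfies $u^\top S^{-1}u>1$. It depends only on $S$ and $x_{-i}$. The lower bound on the probability of an informative pair gives

$$\frac1n\sum_i\mathbb E\big[w_i^2\,1_{\mathcal E_i}\big]\le\frac{16d}{A}.$$

By Cauchy–Schwarz, $\sum_i\mathbb E[2w_i1_{\mathcal E_i}]\le8n\sqrt{d/A}\le\epsilon/2$.

Now pass from $x^0$ to $x$ one coordinate at a time. Except with probability $\epsilon/2$, every change $u$ of the feature vector along this path has $u^\top S^{-1}u\le1$. Since $\rho$ is a norm, we then have $\rho_{y(x)}\le4nt\sqrt{A/\epsilon}\le\kappa$. The three failure probabilities sum to $\epsilon$. $\square$

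## 3 Hardness of Learning from Gaussian Inputs

We now show that no efficient method can come close to this guarantee with a score of lower order.

**Theorem 3.1.** *Fix $0<\beta<1/2$. Consider binary Ising scores on a given $n$-node graph, with degrees and absolute weights at most $n^\beta$, and standard Gaussian inputs. Unless NP = RP, no randomized polynomial-time algorithm performs any of the following tasks with probability $2/3$.*

*(a) Given any polynomial number of independent or paired examples labeled by such a score, output a score of order at most three with accuracy at least $n^{-1/2+\beta}$.*

*(b) Given the same data, output an Ising score on the given graph with accuracy at least $2^{-n^{1-\beta}}$.*

*(c) Given $n^6$ labeled examples with independent Gaussian inputs, distinguish data separated by such a score from data on which no score of order at most three fits an $n^{-1/2+\beta}$ fraction of the examples.*

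Guessing a label at random has accuracy $2^{-n}$, so the exponent in (b) is essentially the best possible.

The idea can be seen on four variables $s\in\{-1,1\}^4$, whose values we call *modes*. Let

$$q(s)=\tfrac14(s_1-s_2)(s_3-s_4),\qquad u^0=(1,-1,1,-1),\qquad u^1=(1,-1,-1,1).$$

Then $q(\pm u^j)=(-1)^j$, and $q$ vanishes on the other twelve modes, which we call *ordinary*. If only ordinary modes occur in the data, the coefficient of $q$ is invisible. The learner can use it to suppress $\pm u^0$, but only by promoting $\pm u^1$, and vice versa. The function $q^2$ would suppress both, but it has order four.

We make the correct choice depend on which of two formulas is satisfiable, a promise problem introduced in [7]. Sec. 3.1 builds this gadget, Sec. 3.2 combines many copies, and Sec. 3.3 completes the proof.

### 3.1 Hiding One Bit

We use the following form of the PCP theorem [9]. There are a constant $\eta>0$ and a polynomial-time map from Boolean formulas to CNF formulas with three distinct variables per clause and five clauses per variable. Satisfiable formulas map to satisfiable ones. Unsatisfiable formulas map to ones in which every assignment violates at least an $\eta$ fraction of the clauses.

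**Proposition 3.2.** *There is a constant $c$ with the following property. Given formulas $F_0,F_1$ and an integer $m$ exceeding a fixed polynomial in their size, one can construct in time $\mathrm{poly}(m)$ two Ising scores $g_0,g_1$ on a common graph with $N=\Theta(m)$ nodes and absolute weights at most $N^2$. The scores agree on a set $\mathcal Y=-\mathcal Y$. Let $y(x)$ be their common maximizer over $\mathcal Y$. Then:*

1. *$y(x)$ can be computed in polynomial time, except with probability $N^{-\omega(1)}$.*
2. *If $F_{1-j}$ is unsatisfiable, then $y(x;g_j)=y(x)$, except with probability $e^{-\Omega(N)}$.*
3. *There are a set $H$ of at most four labels and a polynomial-time map $\hat g\mapsto\mathrm{bit}(\hat g)\in\{0,1\}$ such that the following holds. Let $\mathrm{err}(\hat g)$ be the probability that a rival or a member of $H$ beats $y(x)$ under $\hat g$. If $F_j$ is satisfiable, $\hat g$ has order at most three, and $\mathrm{err}(\hat g)\le N^{-c}$, then $\mathrm{bit}(\hat g)=j$.*

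The set $H$ is used only in the analysis. If both formulas are satisfiable, property 3 implies that every score of order at most three has $\mathrm{err}>N^{-c}$.

*Proof.* Apply the PCP map and take disjoint copies of the resulting formulas. We may then assume that each $F_j$ has between $m$ and $2m$ clauses. If it is unsatisfiable, every assignment violates at least $\eta m$ of them. Put $\Lambda=\lfloor2\eta m\rfloor$. A label is written $y=(s,r)$, where $s$ is the mode.

**Construction.** Let $R_j$ contain one variable for each variable of $F_j$, and one variable $z$ for each clause. A literal $l$ is a variable or its negative, and we regard it as false when $l=s_1$. Define

$$V_j(s,r)=\sum_{(l_1\vee l_2\vee l_3)\in F_j}\big[(l_1+l_2+z)^2+(l_3-z+s_1)^2-2\big].$$

Each square equals $1$ or $9$. The minimum of a bracket over $z$ is $0$ if the clause is satisfied, and $8$ otherwise. Thus $\min_rV_j=0$ if $F_j$ is satisfiable, and $\min_rV_j\ge4\Lambda$ otherwise. Flipping one variable of $R_j$ changes $V_j$ by at most $40$.

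The linear form

$$\lambda_j(s)=u^j_1s_1+u^j_2s_2+u^j_3s_3-3u^j_4s_4$$

vanishes at $s=\pm u^j$ and has absolute value between $2$ and $6$ at every other mode. Introduce sets $C_1,\dots,C_4$ of $m$ new variables each, and let

$$T_0(s,r)=\sum_{j=0}^1\Big[11\lambda_j(s)\sum_{a\in R_j}r_a-V_j(s,r)\Big]+\sum_{i=1}^4\sum_{a\in C_i}s_ir_a. \tag{4}$$

If $\lambda_j(s)\neq0$, flipping a variable of $R_j$ to the value $\operatorname{sign}\lambda_j(s)$ gains at least $44-40$. The maximum over $r$ of the $j$-th bracket is then easy to compute.

Let $W(s)$ be $4m$ plus the sum of these maxima, over those $j$ with $\lambda_j(s)\ne0$. The function $U=\Lambda q^2-W$ is even, integer-valued and $O(m)$. It is therefore an even quadratic plus $\frac\nu8s_1s_2s_3s_4$, for an integer $\nu=O(m)$.

To produce the quartic term, add $|\nu|$ new variables, each contributing

$$\tfrac12\big(s_1+s_2+s_3-2\operatorname{sign}(\nu)s_4\big)\,r_a.$$

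The expression in parentheses is an odd integer, so it never vanishes. The maximum of this term over $r_a$ is an even function of $s$. Its coefficient on $s_1s_2s_3s_4$ is $-\operatorname{sign}(\nu)(5-9+3-1)/16=\operatorname{sign}(\nu)/8$. Subtracting the $|\nu|$ maxima from $U$ thus leaves an even quadratic in $s$.

Add this quadratic and the $|\nu|$ new terms to $T_0$, and call the result $T$. It is an even quadratic in $N=\Theta(m)$ variables, with coefficients $O(m)$, and

$$\max_rT(s,r)=\begin{cases}0&s\text{ ordinary},\\ \Lambda-\min_rV_j&s=\pm u^j.\end{cases} \tag{5}$$

In an ordinary mode, every $r_a$ has a *preferred value* $r_a(s)=-r_a(-s)$. Flipping $r_a$ to that value raises $T$ by between $1$ and $172$, whatever the other variables are.

Let $\mathcal Y$ consist of all labels with an ordinary mode, and set

$$h=\lceil5\sqrt{\log N}\rceil,\qquad g=hT,\qquad g_j=g-2(-1)^jh\Lambda\,q(s).$$

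The graph consists of the edges of $T$ and all pairs of mode variables. Both $g_0$ and $g_1$ equal $g$ on $\mathcal Y$. Note that $h\Lambda/N\to\infty$.

**Property 1.** Call a coordinate of $x$ *large* if its absolute value exceeds $2\sqrt{\log N}$. Each coordinate is large with probability at most $N^{-2}$. If $x_a$ is not large, then $2|x_a|<h$, so $r_a$ takes its preferred value in $y(x)$.

There are $\lceil\log N\rceil$ or more large coordinates with probability at most $N^{-\lceil\log N\rceil}$. Otherwise we find $y(x)$ by enumerating the twelve modes and the values of the variables with large inputs.

**Property 2.** Suppose $F_{1-j}$ is unsatisfiable. By Eq. 5, $g_j\le h(\Lambda-2\Lambda)$ in the modes $\pm u^j$, and $g_j\le h(\Lambda-4\Lambda+2\Lambda)$ in the modes $\pm u^{1-j}$. So $g_j\le-h\Lambda$ outside $\mathcal Y$, while its maximum on $\mathcal Y$ is zero.

Except with probability $e^{-\Omega(N)}$ we have $\|x\|_1\le N$. The input term then varies by at most $2N<h\Lambda$, so the maximizer lies in $\mathcal Y$.

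**Frequent labels.** Let $\mathcal S=-\mathcal S$ be the set of labels $(s,r)$ with $s$ ordinary and $r$ differing from $r(s)$ in at most two positions. We claim that, for a constant $c_1$,

$$P\big(y(x)=y\big)\ge N^{-c_1}\qquad\text{for all }y\in\mathcal S. \tag{6}$$

Let $\mathcal A$ be the set of deviating positions of $y=(s,r)$. Define a shift $\xi$ by $\xi_a=100hy_a$ for $a\in\mathcal A$, and $\xi_a=hy_a/\sqrt N$ for all other coordinates. Then $\|\xi\|^2=O(\log N)$.

For each ordinary mode $s'$, let $y^{s'}$ be the label in that mode which agrees with $y$ on $\mathcal A$ and takes preferred values elsewhere. In particular $y^s=y$. With probability $1-o(1)$ no coordinate of $x$ is large. In that case $y^{s'}$ is the best label in mode $s'$ for the input $x+\xi$.

If $s'\ne s$, then $y^{s'}$ differs from $y$ in at least $m-2$ variables of some $C_i$. Hence

$$\xi\cdot(y-y^{s'})\ge2(m-2)h/\sqrt N=\Omega(h\sqrt N).$$

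In comparison, $|g(y)-g(y^{s'})|=O(h)$, and $x\cdot(y-y^{s'})$ is a centered Gaussian of variance at most $4N$. Since $h\to\infty$, we have $y(x+\xi)=y$ with probability at least $1/2$. By Cauchy–Schwarz,

$$\tfrac12\le\mathbb E\big[1_{\{y(x)=y\}}\,e^{\xi\cdot x-\|\xi\|^2/2}\big]\le\Big(P\big(y(x)=y\big)\,e^{\|\xi\|^2}\Big)^{1/2},$$

which proves Eq. 6.

**Property 3.** For each satisfiable $F_j$, Eq. 5 provides a label $\bar y^j$ in mode $u^j$ with $g(\bar y^j)=h\Lambda$. Put $\pm\bar y^j$ in $H$.

Let $\hat g$ have order at most three, and let $e=\hat g-g$. The even part of $e$ has order at most two, so

$$\frac{e(y)+e(-y)}2=p(s)+\sum_ap_a(s)\,r_a+\sum_{a<a'}p_{aa'}\,r_ar_{a'}, \tag{7}$$

where $p$ is an even quadratic and each $p_a$ is a linear form. Define $\mathrm{bit}(\hat g)=0$ if $p(u^0)<p(u^1)$, and $\mathrm{bit}(\hat g)=1$ otherwise.

Take $c=2c_1+4$ and suppose $\mathrm{err}(\hat g)\le N^{-c}$. By Lemma 2.2 and Eq. 6, $e$ varies by at most $8N^{-3}$ on $\mathcal S$. Subtracting a constant from $\hat g$ changes neither its predictions nor its bit. We may therefore assume that $e$, and hence the expression in Eq. 7, is $O(N^{-3})$ on $\mathcal S$.

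Second differences in $r$ at $(s,r(s))$ now give $p_{aa'}=O(N^{-3})$. First differences then give $p_a(s)=O(N^{-2})$ for ordinary $s$. The ordinary modes span $\mathbb R^4$, so the same bound holds for every mode. Thus Eq. 7 equals $p(s)+O(1/N)$ on the whole cube, and $p(s)=O(1/N)$ on ordinary modes.

Since $p$ is quadratic, $\sum_ss_1s_2s_3s_4\,p(s)=0$. The product $s_1s_2s_3s_4$ equals one at $\pm u^0$ and $\pm u^1$, so

$$p(u^0)+p(u^1)=O(1/N). \tag{8}$$

Suppose $F_j$ is satisfiable. The average of $\hat g$ over $\pm\bar y^j$ is $h\Lambda+p(u^j)+O(1/N)$. With probability $1-o(1)$, we have $\|x\|_1\le N$ and $y(x)=(s,r(s))$ for some ordinary $s$, so that $\hat g(y(x))=O(N^{-3})$.

If $p(u^j)\ge-1$, then on this event one of $\pm\bar y^j$ beats $y(x)$, contradicting the bound on $\mathrm{err}(\hat g)$. Hence $p(u^j)<-1$. Eq. 8 gives $p(u^{1-j})>0$, and so $\mathrm{bit}(\hat g)=j$. $\square$

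### 3.2 From Small Error to Small Accuracy

Proposition 3.2 applies only to very accurate scores. To handle weak ones, place $K\ge2$ gadgets, each of size at most $N$, on disjoint variables. From now on $x_k$ denotes the input of gadget $k$, and $y(x)=(y_1(x_1),\dots,y_K(x_K))$.

A learned score may couple the gadgets, so their errors need not be independent. We control the dependence using a theorem of Kane [11]: for every quadratic polynomial $Q$ and uniform $\sigma\in\{-1,1\}^K$,

$$\sum_lP\big(\text{flipping }\sigma_l\text{ changes }1_{\{Q(\sigma)>0\}}\big)\le\sqrt K\,\mathrm{polylog}(K). \tag{9}$$

The second-moment step below is similar to one used in [5].

Given a score $\hat g$ on all the variables, let $\hat g_k^x$ be the score on gadget $k$ obtained by fixing every other gadget $l$ to $y_l(x_l)$. Write $\epsilon_k(x)=\mathrm{err}(\hat g_k^x)$. This does not depend on $x_k$.

**Lemma 3.3.** *For every $\hat g$ of order at most three and every $a>0$,*

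$$P\Big(y(x;\hat g)=y(x)\ \text{ and }\ \sum_k\epsilon_k(x)\ge aK\Big)\le\frac{N\,\mathrm{polylog}(K)}{a^2\sqrt K}.$$

*Proof.* Let $I_k$ indicate that, under $\hat g_k^x$, a rival or a member of the set $H$ of gadget $k$ beats $y_k(x_k)$. Let $D_k$ be the operator that subtracts from a function its mean over $x_k$. Then $D_kI_k=I_k-\epsilon_k$.

If $\hat g$ is correct at $x$, every $I_k$ is zero. The event in the lemma therefore implies $\sum_kD_kI_k\le-aK$.

The $D_k$ are commuting orthogonal projections in $L^2$, so

$$\langle D_kI_k,D_lI_l\rangle=\langle D_kD_lI_k,\,D_lD_kI_l\rangle\le\tfrac12\big(\|D_lI_k\|^2+\|D_kI_l\|^2\big).$$

Summing over $k$ and $l$ gives

$$\mathbb E\Big(\sum_kD_kI_k\Big)^2\le\sum_{k,l}\|D_lI_k\|^2=\frac12\sum_{k,l}P\big(\text{redrawing }x_l\text{ changes }I_k\big). \tag{10}$$

The terms with $l=k$ contribute at most $K$. For the others, fix $k$ and $x_k$. Then $I_k$ is the disjunction of at most $N+4$ conditions of the form

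$$\hat g(y_k',y_{-k})-\hat g(y_k,y_{-k})+x_k\cdot(y_k'-y_k)>0,$$

with $y_k$ and $y'_k$ fixed. Monomials that avoid gadget $k$ cancel, so the left side is at most quadratic in $y_{-k}$.

For each $l\ne k$, draw two independent candidates for $x_l$ and choose between them with a uniform sign $\sigma_l$. Flipping $\sigma_l$ has the same law as redrawing $x_l$. Given the candidates, $y_l$ is affine in $\sigma_l$, so each condition is quadratic in $\sigma$.

Apply Eq. 9 to each condition. This bounds Eq. 10 by $NK^{3/2}\,\mathrm{polylog}(K)$, and Chebyshev's inequality finishes the proof. $\square$

### 3.3 Proof of Theorem 3.1

Write $\delta=n^{-1/2+\beta}$. For (a) and (b) we use the theorem of Valiant and Vazirani [16]: if a randomized polynomial-time algorithm finds the satisfying assignment of every formula that has exactly one, then NP = RP.

Let $F$ have $\ell$ variables and a unique satisfying assignment $\alpha$. For each $i\le\ell$, build the gadget in which $F_j$ is $F$ with variable $i$ set to $j$. Exactly one of the two formulas, namely $F_{\alpha_i}$, is satisfiable. Use the same $m$ throughout, and let $N\ge\ell$ be the largest gadget size.

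Take $R=N^C$ copies of this family of $\ell$ gadgets, where $C$ is a large constant depending on $\beta$ and $c$. There are $K=\ell R$ gadgets, and the total number of variables satisfies

$$R\le n\le KN\le RN^2.$$

The true score uses $g_{\alpha_i}$ on each gadget of type $i$. Its degrees and absolute weights are at most $N^2\le n^\beta$, and its graph does not depend on $\alpha$.

By properties 1 and 2, we can label a Gaussian input correctly without knowing $\alpha$, except with probability $N^{-\omega(1)}$. Both members of a pair have Gaussian inputs. Any polynomial number of independent or paired examples can therefore be simulated to within total variation distance $N^{-\omega(1)}$. Run the learner on the simulated data, and let $\hat g$ be its output.

**Part (a).** Suppose $\hat g$ has accuracy at least $\delta$. Then it agrees with $y(x)$ with probability at least $\delta-Ke^{-\Omega(N)}\ge3\delta/4$. With $a=N^{-c}/\ell$, the bound in Lemma 3.3 is at most $N^{2c+4}n^{-1/2}\,\mathrm{polylog}(n)$, which is below $\delta/4$ for large $C$.

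So with probability at least $\delta/2$ over $x$, we have $\sum_k\epsilon_k(x)<N^{-c}R$. For such an $x$, some copy of the family has $\epsilon_k(x)\le N^{-c}$ for all $\ell$ of its gadgets. By property 3, their values $\mathrm{bit}(\hat g_k^x)$ spell out $\alpha$.

Draw $O(1/\delta)$ inputs $x$, read a candidate assignment from every copy, and check each candidate against $F$. This finds $\alpha$ with constant probability in polynomial time.

**Part (b).** An Ising score on the given graph is a sum of scores $\hat g_k$ on the gadgets, and its accuracy is the product of theirs. A gadget with $\mathrm{err}(\hat g_k)>N^{-c}$ has accuracy at most $1-N^{-c}+e^{-\Omega(N)}\le1-N^{-c}/2$.

If every copy of the family contained such a gadget, the accuracy would be at most

$$\exp(-RN^{-c}/2)\le\exp(-nN^{-c-2}/2)<2^{-n^{1-\beta}}.$$

So some copy contains none. Its bits spell out $\alpha$, which we recognize by checking against $F$.

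**Part (c).** Given any formula $F$, let $F_1=F$ and let $F_0$ be a fixed satisfiable formula. Take $K=N^C$ copies of the resulting gadget, and label $n^6$ independent Gaussian inputs by $y(x)$, using property 1.

If $F$ is unsatisfiable, property 2 shows that with high probability the sum of the copies of $g_0$ separates the data.

If $F$ is satisfiable, property 3 gives $\epsilon_k(x)>N^{-c}$ for all $k$, all $x$, and all $\hat g$ of order at most three. By Lemma 3.3, each such $\hat g$ agrees with $y(x)$ with probability at most $\delta/4$.

It remains to transfer this bound to the sample. On any $M$ inputs, the set of examples that $\hat g$ fits is determined by the signs of $M2^n$ affine functions of its $O(n^3)$ coefficients. There are $(M2^n)^{O(n^3)}$ sign patterns, so the agreement sets have VC dimension $O(n^4)$. By VC uniform convergence, with high probability all empirical agreement rates on $n^6$ examples are within $\delta/2$ of their means. No such score then fits a $\delta$ fraction of the data.

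An algorithm for (c) would therefore put SAT in BPP, which implies NP = RP. $\square$

## 4 Discussion

Pseudo-max runs in polynomial time and outputs an Ising score. Theorem 3.1(b) therefore shows that, unless NP = RP, its consistency cannot be turned into a polynomial sample bound, even for Gaussian inputs and very weak accuracy. The same holds for every efficient way of fitting these parameters, including LP relaxations and larger comparison neighborhoods.

In the hard instances, inference for the true model is easy on almost all inputs. The difficulty lies in keeping labels that never appear in the data from winning at test time. The penalty in Eq. 2 does this by squaring pairwise features, and the gadget shows that order three is not enough for the task.

Several questions remain. The threshold between orders three and four is established for paired examples. For independent examples we prove only its hardness side, and it is open whether order four suffices there. We do not know whether the accuracy $n^{-1/2+\beta}$ in parts (a) and (c) can be made exponentially small. Our lower bounds concern recovery of the whole label, as separability does, and they do not cover Hamming loss. Finally, the polynomial in Theorem 2.3 is large, and we have not tried to reduce it.
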